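\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\allowdisplaybreaks

\title{KKT Multipliers Certify that Optimal Classifiers Generalize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Lagrange multipliers of a convex learning problem give a high-probability bound on the risk of its solution, in which small multipliers count exponentially little.
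For the hard-margin kernel SVM with multipliers $\alpha_1,\dots,\alpha_n$, the risk is
\[
O\Big(\frac1n\sum_{i=1}^n e^{-c/(\alpha_i k(x_i,x_i))}+\frac{\ln(e/\delta)}{n}\Big)
\]
with probability $1-\delta$, for every kernel and every distribution, where $c>0$ is an absolute constant.
This implies both the sharp support vector bound and the sharp radius--margin bound, and it can be smaller than both by a factor of order $n/\ln n$.
The exponential weight is optimal up to constants.
The theorem holds for any convex loss and any strongly convex regularizer, so it also covers offsets, soft margins, many classes and learned kernels.
\end{abstract}

\section{Introduction}

A kernel classifier is usually trained by solving a convex program.
Along with the classifier $f$, the solver returns a Lagrange multiplier $\alpha_i$ for each example, which measures how hard that example pushes on the solution.
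Uniform convergence bounds discard this information, since they treat all classifiers with the same norm and training margins alike.
Meyer and Honorio \cite{MH19} proposed to use the Karush--Kuhn--Tucker (KKT) conditions to obtain guarantees that are specific to \emph{optimal} classifiers.
They did so for Support Vector Machines (SVMs) on sums of kernels, by bounding the norm of the solution and then applying Rademacher complexity, and they suggested that the idea should extend to other convex problems.
We take up the general question: what do the KKT conditions of one solved instance say about its risk?

In expectation, a good answer has long been known.
For an SVM without offset, example $i$ can be a leave-one-out mistake only if $\alpha_ik(x_i,x_i)\geq y_if(x_i)$ \cite{JH99}.
Counting these examples gives an estimate whose mean bounds the expected risk at sample size $n-1$.
Estimates of this kind \cite{Joa00,VC00,Zha03,RR26} are standard tools for choosing kernels \cite{CVBM02}.
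However, they come with no exponential tail bound, and leave-one-out guarantees do not yield one in general \cite{KR99,ACSZ23}.
Such a tail is what we need in order to trust the best of many candidate kernels.

Sharp high-probability bounds are known for two coarser statistics, both going back to Vapnik and Chervonenkis \cite{VC74}.
The first is the number of support vectors \cite{BHMZ20,HK21,CG21}.
The second is the radius--margin ratio $R^2\|w\|^2=R^2\sum_i\alpha_i$.
Hanneke and Kontorovich \cite{HK26} recently proved the sharp bound in this ratio for the hard-margin SVM without offset.\footnote{A version with an offset is stated in \cite{HK21}. That argument uses an assertion about support vectors which neither \cite{HK26} nor the present paper relies on.}
Bounds that hold for all large-margin classifiers must pay a further logarithmic factor \cite{GKL20,LS25}.
In high dimension, both statistics can be large even though the SVM predicts very well \cite{NK19,HMX21}.
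Uniform stability \cite{BE02,NN26} also gives exponential tails, but it is a condition on all possible datasets and cannot be read off from the one at hand.

\textbf{Contributions.}
We prove one counting inequality for convex programs and derive the risk bounds from it.
\begin{itemize}
\item
\textbf{A certificate from the multipliers.}
For any convex loss and any strongly convex regularizer, we define a statistic $\Lambda$ of the KKT solution and prove that the risk is $O((\Lambda+\ln(e/\delta))/n)$ with probability $1-\delta$ (Theorem~\ref{thm:main}).
Neither the dimension nor the norm of the solution appears, and the distribution is arbitrary.
For the hard-margin SVM without offset, the bound reads
\begin{equation}\label{eq:headline}
\Pr[yf(x)\leq0]\;\leq\;\frac{55}{n}\left(\sum_{i=1}^n\min\Big\{1,\;\exp\Big(1-\frac{1}{80\,\alpha_ik(x_i,x_i)}\Big)\Big\}+\ln\frac1\delta+8\right).
\end{equation}
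This is the count of \cite{JH99} with its threshold softened.
Up to constants, it contains both the support vector bound and the bound of \cite{HK26}.
\item
\textbf{Consequences.}
We obtain bounds with no $\ln n$ factor for SVMs with an offset, soft-margin SVMs, multiclass SVMs and multiple kernel learning.
The certificate can also be minimized over a family of kernels at an additive cost.
\item
\textbf{Tightness.}
The softening is necessary: no weight that decays faster than $e^{-O(1/\alpha)}$ gives a valid bound of this form (Theorem~\ref{thm:lower}).
Optimality is necessary too.
We give a problem where \eqref{eq:headline} certifies risk $O(1/n)$, while a classifier with the same training margins and almost the same norm has risk $\Omega(1/\ln n)$.
\end{itemize}
Our proof builds on three ideas from \cite{HK26}: deletion sets, their relation to the moments of the risk, and averaging the KKT conditions over a random deletion set.
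That paper concludes with an entropy induction driven by the total mass $\sum_i\alpha_i$.
Our main new step is a variational argument that charges each multiplier separately.

\section{Preliminaries}

Let $\cS=(z_1,\dots,z_n)$ consist of $n$ i.i.d.\ examples from a distribution $\cD$.
We write $[n]=\{1,\dots,n\}$, $H$ for Shannon entropy, and $h$ for binary entropy.
Logarithms are natural.

\subsection{Convex Learners}

\begin{definition}[Convex Learner]\label{def:learner}
Let $\cW$ be a real normed space with dual norm $\|\cdot\|_*$.
Let $\Omega:\cW\to\R\cup\{\infty\}$ be $1$-strongly convex, meaning that for all $\lambda\in(0,1)$,
\[
\Omega(\lambda w+(1-\lambda)w')\leq\lambda\Omega(w)+(1-\lambda)\Omega(w')-\tfrac12\lambda(1-\lambda)\|w-w'\|^2 .
\]
Let each example $z$ have a convex loss $\ell_z:\cW\times\R\to\R\cup\{\infty\}$.
The learner solves
\[
\min_{w,b}\ \Omega(w)+\sum_{i=1}^n\ell_{z_i}(w,b).
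\]
\end{definition}

Predictions are judged by $J\geq1$ affine \emph{scores} $s_{z,1},\dots,s_{z,J}$.
We fix numbers $R_z>0$ such that
\begin{equation}\label{eq:lipschitz}
|s_{z,j}(w,b)-s_{z,j}(w',b')|\leq R_z\|w-w'\|+|b-b'| .
\end{equation}
The \emph{margin} and the \emph{risk} are
\[
\mu_z(w,b)=\min_{j\in[J]}s_{z,j}(w,b),\qquad \err(w,b)=\Pr_{z\sim\cD}[\mu_z(w,b)\leq0].
\]
The learner has \emph{no offset} if the losses and scores ignore $b$, in which case we set $b=0$.

A \emph{KKT solution} is a point $(w,b)$ of finite objective value, together with multipliers $(g_i,\beta_i)\in\cW^*\times\R$ that satisfy two conditions.

\emph{Subgradient Condition:}
\begin{equation}\label{eq:subgradient}
-(g_i,\beta_i)\in\partial\ell_{z_i}(w,b)\quad\forall i\in[n].
\end{equation}

\emph{Stationarity:}
\begin{equation}\label{eq:stationarity}
\sum_{i=1}^n g_i\in\partial\Omega(w),\qquad\sum_{i=1}^n\beta_i=0 .
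\end{equation}
We fix a \emph{solver}, which is any rule that maps a dataset either to a KKT solution or to no output (for example, when the problem is infeasible).
The multipliers need not be unique.
We assume throughout that the resulting margins, risks and multiplier norms are measurable.
A risk bound holds ``with probability $1-\delta$'' if the probability that the solver outputs a solution violating it is at most $\delta$.

\subsection{Kernel Machines}

Let $k$ be a kernel with feature map $\phi$ and $k(x,x)>0$.
For $z=(x,y)$ with $y\in\{-1,1\}$, take
\[
\Omega(w)=\tfrac12\|w\|^2,\qquad s_z(w,b)=y(\ip{w}{\phi(x)}+b),\qquad \ell_z=L(s_z),\qquad R_z^2=k(x,x),
\]
where $L$ is convex and $J=1$.
The usual dual variables $\alpha_i\in-\partial L(s_{z_i}(w,b))$ give $g_i=\alpha_iy_i\phi(x_i)$.
They give $\beta_i=\alpha_iy_i$ with an offset and $\beta_i=0$ without one.
The hard-margin SVM has $L(s)=0$ for $s\geq1$ and $L(s)=\infty$ otherwise.
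It has a KKT solution whenever the data are separable, and then
\begin{equation}\label{eq:mass}
\|w\|^2=\sum_i\alpha_is_{z_i}(w,b)=\sum_i\alpha_i .
\end{equation}
For comparison, the sharp radius--margin bound is as follows.

\begin{theorem}[Hanneke and Kontorovich \cite{HK26}]\label{thm:hk}
Let $R^2=\max_ik(x_i,x_i)$.
With probability $1-\delta$, the hard-margin SVM without offset has risk at most $648\,(R^2\|w\|^2+\ln(1/\delta))/n$.
\end{theorem}

\subsection{The Certificate}

Fix a margin level $\gamma>0$ and a parameter $\eps\in(0,1]$, and let $\chi=1+\sqrt{2+\ln J}$.

\begin{definition}[KKT Certificate]\label{def:certificate}
The \emph{force} of example $i$ in a KKT solution is $F_i=R_{z_i}\|g_i\|_*+R_{z_i}^2|\beta_i|$.
Its \emph{weight} is
\[
\psi_i=
\begin{cases}
1&\text{if }\mu_{z_i}(w,b)<\gamma,\\[2pt]
\min\Big\{1,\ \exp\Big(1-\dfrac{\eps\gamma}{32\chi F_i}\Big)\Big\}&\text{otherwise,}
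\end{cases}
\]
where the exponential is read as $0$ if $F_i=0$.
The \emph{certificate} is $\Lambda=\sum_{i=1}^n\psi_i$.
\end{definition}

For a kernel machine we have $32\chi<80$.
The force is $|\alpha_i|k(x_i,x_i)$ without an offset and twice this with one.
Since $e^{1-x}\leq1/x$ for $x>0$, every example with margin at least $\gamma$ satisfies
\begin{equation}\label{eq:linear}
\psi_i\leq\min\Big\{1,\frac{32\chi F_i}{\eps\gamma}\Big\}.
\end{equation}

\section{KKT Bounds for Deletion Sets}\label{sec:deletion}

In this section the data are not random.
We fix a pool of examples $z_1,\dots,z_N$ and an interval $I\subset\R$ of length $\gamma/\chi$.

\begin{definition}[Deletion Set]
A set $T\subseteq[N]$ is a \emph{deletion set} if the solver, run on the examples outside $T$ in their given order, outputs a solution $(w_T,b_T)$ with $b_T\in I$ and $\mu_{z_i}(w_T,b_T)\leq0$ for all $i\in T$.
\end{definition}

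For $i\notin T$, we write $g_i(T),\beta_i(T),F_i(T),\psi_i(T)$ for the quantities in this solution.
For $i\in T$, we set all four to zero.
Given a distribution $\nu$ over deletion sets, we regard these quantities and $(w,b)=(w_T,b_T)$ as random variables, and we define
\[
p_i=\nu(i\in T),\qquad
\Delta_i=\E[w\mid i\notin T]-\E[w\mid i\in T],\qquad
\Gamma(\nu)=\E\,\Omega(w)-\Omega(\E w).
\]
Call $i$ \emph{undecided} if $0<p_i<1$.
The Jensen gap $\Gamma(\nu)\geq0$ measures how spread out the solutions are.
Our first lemma says that only the multipliers of undecided examples can create this spread.
It extends Lemma~3.1 of \cite{HK26} from the hard-margin SVM to all convex learners.

\begin{lemma}\label{lem:kkt}
Every distribution $\nu$ over deletion sets satisfies
\[
\Gamma(\nu)\leq\sum_{i\text{ undecided}}p_i\Big(\|\Delta_i\|\;\E\|g_i\|_*+\frac\gamma\chi\,\E|\beta_i|\Big).
\]
\end{lemma}

\begin{proof}
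Write $X=(w,b)$ and $V_i=(g_i,\beta_i)$.
Stationarity gives $\Omega(w)-\Omega(\E w)\leq\sum_i\ip{V_i}{X-\E X}$ for every $T$.
Hence
\[
\Gamma(\nu)\leq\sum_{i=1}^N\E\ip{V_i}{X-\E X}.
\]
If $p_i=1$, then the $i$th term is zero.
Otherwise let $X_i=\E[X\mid i\notin T]$, and split the term as
\[
(1-p_i)\,\E\big[\ip{V_i}{X-X_i}\,\big|\,i\notin T\big]+\ip{\E V_i}{X_i-\E X}.
\]
When $i\notin T$, the Subgradient Condition gives $\ip{V_i}{X-X_i}\leq\ell_{z_i}(X_i)-\ell_{z_i}(X)$.
So the first part is at most zero, by Jensen's inequality.
The second part vanishes if $p_i=0$.
If $i$ is undecided, then
\[
X_i-\E X=p_i\big(\E[X\mid i\notin T]-\E[X\mid i\in T]\big).
\]
The first component of this vector is $p_i\Delta_i$.
The second is at most $p_i\gamma/\chi$ in absolute value, because $b\in I$.
\end{proof}

We now state the core theorem.
For $U\subseteq[N]$, let $\cT_U$ be the family of deletion sets $T\subseteq U$ such that $\psi_i(T)<1$ for every $i\in U\setminus T$.
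Examples outside $U$ are never deleted, and nothing is assumed about their margins or forces.

\begin{theorem}\label{thm:core}
For every $U\subseteq[N]$,
\[
\sum_{T\in\cT_U}\exp\Big(-\eps|T|-\sum_{i\in U\setminus T}\psi_i(T)\Big)\leq1 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{app:core} gives the complete argument.
The claim is equivalent to
\[
H(\nu)\leq\sum_{i\in U}(\eps p_i+\E\psi_i)\quad\text{for all distributions $\nu$ on $\cT_U$.}
\]
We deform the difference of the two sides with a parameter $t\geq0$.
As $t$ grows, the right side is gradually replaced by $t^2\Gamma(\nu)$.
In the limit the inequality is trivial, because a distribution with $\Gamma(\nu)=0$ is a point mass.
So if the claim fails, the deformed difference has a maximizer $(\nu,t)$ with $t$ finite.
Maximality in $\nu$ implies that conditioning on an event moves the mean of $w$ only a little.
This bounds each $\Delta_i$ and pushes each $p_i$ towards $0$ or $1$.
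Lemma~\ref{lem:kkt} then shows that $\Gamma(\nu)$ is so small that increasing $t$ improves the objective, which is a contradiction.
\end{proof}

Choosing $U$ at random removes the restriction on the weights.
This step plays the role of the covering families in the analysis of stable compression schemes \cite{BHMZ20}.

\begin{theorem}\label{thm:kraft}
For every $\theta\in(0,1)$, the sum over all deletion sets satisfies
\[
\sum_T(\theta e^{-\eps})^{|T|}\prod_{i\notin T}\big(1-\theta\psi_i(T)\big)\leq1 .
\]
\end{theorem}

\begin{proof}
For each $U$ we have
\[
\sum_T\one[T\subseteq U]\,e^{-\eps|T|}\prod_{i\in U\setminus T}(1-\psi_i(T))\leq1 .
\]
Indeed, the terms with $T\notin\cT_U$ vanish, and the others are covered by Theorem~\ref{thm:core} since $1-x\leq e^{-x}$.
Now put each index in $U$ independently with probability $\theta$, and take expectations.
\end{proof}

\section{Risk Bounds}\label{sec:risk}

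We now apply Theorem~\ref{thm:kraft} to a random pool and obtain our main result.

\begin{theorem}\label{thm:main}
Fix a convex learner, a solver, $\gamma>0$, $\eps\in(0,1]$ and $\delta\in(0,1)$.
For every distribution $\cD$, with probability $1-\delta$ over $\cS\sim\cD^n$,
\[
\err(w,b)\leq\frac{e^{4\eps}}{n}\left(\Lambda+\frac{\ln(1/\delta)+7\ln(3/\eps)+\omega}{\eps}\right).
\]
Here $\omega=0$ if the learner has no offset, and $\omega=2\ln(3+2\chi|b|/\gamma)$ otherwise.
\end{theorem}

\begin{proof}
Fix an interval $I$ of length $\gamma/\chi$.
Let $A_I$ be the event that the solver outputs a solution with $b\in I$.
Fix an integer $q\geq1$ and draw a pool of $N=n+q$ i.i.d.\ examples.
For each $T$ of size $q$, the examples outside $T$ have law $\cD^n$.
Given these examples, the probability that all examples in $T$ are mistakes is $\err^q$.
We keep only the sets of size $q$ in Theorem~\ref{thm:kraft}, use $1-\theta\psi\geq(1-\theta)^\psi$ for $\psi\in[0,1]$, and take expectations:
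\[
\binom{n+q}{q}e^{-\eps q}\;\E\big[\one_{A_I}\,\err^q\,\theta^q(1-\theta)^\Lambda\big]\leq1 .
\]
Next we integrate over $\theta\in(0,1)$.
Since $\int_0^1\theta^q(1-\theta)^\Lambda d\theta=q!/\prod_{j=1}^{q+1}(\Lambda+j)$ and $q!\binom{n+q}{q}\geq n^q$,
\[
\E\left[\one_{A_I}\frac{(ne^{-\eps}\err)^q}{\prod_{j=1}^{q+1}(\Lambda+j)}\right]\leq1 .
\]
Let $\delta_I\in(0,1)$.
Apply Markov's inequality at level $\delta_I/(q(q+1))$ and take a union bound over $q$.
Outside an event of probability $\delta_I$, if $A_I$ holds then
\begin{equation}\label{eq:allq}
n\err\leq e^\eps(\Lambda+q)\left(\frac{(\Lambda+q+1)^3}{\delta_I}\right)^{1/q}\qquad\text{for all }q\geq1 .
\end{equation}
Choose
\[
q=\left\lceil\eps\Lambda+\frac{\ln(1/\delta_I)+6\ln(3/\eps)}{\eps}\right\rceil .
\]
Then $\Lambda+q+1\leq3q/\eps$, and so
\[
\ln\frac{(\Lambda+q+1)^3}{\delta_I}\leq3\ln\frac{\eps q}{3}+6\ln\frac3\eps+\ln\frac1{\delta_I}\leq2\eps q .
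\]
Substituting into \eqref{eq:allq} gives
\[
n\err\leq e^{3\eps}(\Lambda+q)\leq e^{4\eps}\left(\Lambda+\frac{\ln(1/\delta_I)+7\ln(3/\eps)}{\eps}\right).
\]
Without an offset, use one interval containing $0$ and take $\delta_I=\delta$.
With an offset, use the intervals $I_j=[(j-\frac12)\gamma/\chi,(j+\frac12)\gamma/\chi)$ for $j\in\mathbb Z$, and take $\delta_{I_j}=\delta/(3(|j|+1)^2)$.
These levels sum to less than $\delta$.
If $b\in I_j$, then $|j|\leq\chi|b|/\gamma+\frac12$, so $\ln(3(|j|+1)^2)\leq\omega$.
\end{proof}

The parameter $\eps$ sets a tradeoff.
A small $\eps$ brings the coefficient of the empirical margin error close to $1$, while $\eps=1$ discounts small multipliers most strongly.
For hard margins we take $\eps=\gamma=1$.

\begin{corollary}\label{cor:hard}
Let $R^2=\max_ik(x_i,x_i)$.
Each of the following holds with probability $1-\delta$.
\begin{enumerate}
\item The hard-margin SVM without offset satisfies \eqref{eq:headline}, and the sum in \eqref{eq:headline} is at most
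\[
\sum_{i=1}^n\min\{1,80\,\alpha_ik(x_i,x_i)\}\;\leq\;\min\big\{|\{i:\alpha_i>0\}|,\ 80R^2\|w\|^2\big\}.
\]
\item If both labels occur in $\cS$, the hard-margin SVM with an unregularized offset has risk $O((R^2\|w\|^2+\ln(e/\delta))/n)$.
\item The hard-margin multiclass SVM \cite{CS01} on $c\geq2$ classes has risk $O((R^2\|w\|^2\sqrt{\ln c}+\ln(e/\delta))/n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 follows from $e^4<55$ and $7\ln3<8$, together with \eqref{eq:mass} and $e^{1-x}\leq1/x$.

In Part 2, \eqref{eq:mass} and \eqref{eq:linear} give $\Lambda\leq160R^2\|w\|^2$.
Since both labels occur, $w\neq0$, so some constraint is tight.
Hence $|b|\leq1+R\|w\|$ and $\omega=O(1+R^2\|w\|^2)$.

In Part 3, $w=(w_1,\dots,w_c)$ and $\|w\|^2=\sum_y\|w_y\|^2$.
The scores of $(x,y)$ are $\ip{w_y-w_{y'}}{\phi(x)}$ for $y'\neq y$, and all must be at least $1$.
So $J=c-1$ and $R_z^2=2k(x,x)$.
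If $\alpha_{iy'}\geq0$ are the multipliers of these constraints, then $F_i\leq2R^2\sum_{y'}\alpha_{iy'}$.
As in \eqref{eq:mass}, all the multipliers sum to $\|w\|^2$, so \eqref{eq:linear} gives $\Lambda\leq64\chi R^2\|w\|^2$.
\end{proof}

The scores need not be related to the loss, so Theorem~\ref{thm:main} also applies to regression.
With the two scores $\zeta\pm(f(x)-y)$, it bounds the probability that a new response lies outside $(f(x)-\zeta,f(x)+\zeta)$, using only training residuals and multipliers.

\section{Bounds for Learned Kernels}\label{sec:kernels}

Let $k_1,\dots,k_m$ be base kernels with $k_t(x,x)\leq R^2$.
In this section there is no offset and $\eps=1$.
We first consider choosing which kernels to combine.

\begin{corollary}\label{cor:subsets}
For each nonempty $\cP\subseteq[m]$, train a kernel machine on $\sum_{t\in\cP}k_t$, and let $\Lambda_\cP$ be its certificate.
With probability $1-\delta$, all of these machines have risk at most
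\[
\frac{55}{n}\left(\Lambda_\cP+\ln\binom{m}{|\cP|}+\ln\frac m\delta+8\right).
\]
The same holds for the product kernels $\prod_{t\in\cP}k_t$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to each $\cP$ at level $\delta/(m\binom m{|\cP|})$.
\end{proof}

Thus any search procedure, greedy or exhaustive, may use the certificate as its objective and still report a valid bound.
Suppose, as in \cite{MH19}, that each $k_t$ separates the data with a vector $w_t$ of norm at most $B$.
Concatenating the vectors $w_t/|\cP|$ gives a separator of squared norm at most $B^2/|\cP|$.
So the hard-margin SVM on a sum has $\Lambda_\cP\leq80B^2R^2$ for every $\cP$.
This worst-case consequence could also be drawn from Theorem~\ref{thm:hk}, but $\Lambda_\cP$ can be far smaller.

Next we let a convex program learn the kernel weights.
Let $m\geq3$, let $p^*=2\ln m$, and let $p\in(1,2)$ be the conjugate exponent.
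Multiple kernel learning in block-norm form \cite{KBSZ11} uses
\[
f(x)=\sum_{t=1}^m\ip{w_t}{\phi_t(x)},\qquad\Omega(w)=\tfrac12\|w\|_{2,p}^2,\qquad\|w\|_{2,p}=\Big(\sum_{t=1}^m\|w_t\|^p\Big)^{1/p},
\]
with score $yf(x)$ and loss $L(yf(x))$.

\begin{corollary}\label{cor:mkl}
Theorem~\ref{thm:main} holds for this learner with $F_i=2eR^2\ln(m)\,|\alpha_i|$.
With the hard-margin loss, with probability $1-\delta$, every $w^*$ that has margin at least $1$ on $\cS$ gives
\[
\err(w)=O\left(\frac{R^2\ln(m)\big(\sum_t\|w_t^*\|\big)^2+\ln(e/\delta)}{n}\right).
\]
\end{corollary}

\begin{proof}
For $p\in(1,2]$, all $u,v\in L_p$ satisfy $\|u+v\|^2+\|u-v\|^2\geq2\|u\|^2+2(p-1)\|v\|^2$ \cite{BCL94}.
Hilbert spaces embed isometrically in $L_p$ by Gaussian variables, and hence so do their $\ell_p$ sums.
So $\Omega$ is $1$-strongly convex for the norm $\sqrt{p-1}\,\|\cdot\|_{2,p}$, first at midpoints and then everywhere by continuity.
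The squared dual norm of $(\phi_1(x),\dots,\phi_m(x))$ is
\[
(p^*-1)\Big(\sum_tk_t(x,x)^{p^*/2}\Big)^{2/p^*}\leq2eR^2\ln m ,
\]
and we take the right side as $R_z^2$.
For the hard-margin loss, Stationarity and the $2$-homogeneity of $\Omega$ give $\sum_i\alpha_i=2\Omega(w)\leq\|w^*\|_{2,p}^2\leq(\sum_t\|w_t^*\|)^2$.
Now apply \eqref{eq:linear} with $\gamma=1$.
\end{proof}

In particular, if just one base kernel has a separator of norm $B$, then a single convex program attains risk $O((B^2R^2\ln m+\ln(e/\delta))/n)$.
The Rademacher bounds of \cite{CMR10} and \cite{MH19} are of order $BR\sqrt{\ln(m)/n}$ and $BRm^{0.208}\sqrt{\ln(m)/n}$, respectively.

\section{Bounds for Soft Margins}\label{sec:soft}

Theorem~\ref{thm:main} does not require separable data.
For the hinge loss it yields an oracle inequality whose leading constant is arbitrarily close to $1$.
We again omit the offset.

\begin{corollary}\label{cor:soft}
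Assume $k(x,x)\leq R^2$, and let $L(s)=C(1-s)_+$ with $C=\eps/(80R^2)$.
With probability $1-\delta$, for all $w^*$ simultaneously,
\[
\err(w)\leq\frac{e^{5\eps}}{n}\left(\sum_{i=1}^n\big(1-y_i\ip{w^*}{\phi(x_i)}\big)_++\frac{80R^2\|w^*\|^2}{\eps^2}+\frac{\ln(1/\delta)+7\ln(3/\eps)}{\eps}\right).
\]
\end{corollary}

\begin{proof}
Take $\gamma=1$ and let $Q=\sum_i\alpha_i/C$.
We have $0\leq\alpha_i\leq C$, with $\alpha_i=C$ at margins below $1$ and $\alpha_i=0$ at margins above $1$.
Together with \eqref{eq:linear}, this gives $\psi_i\leq\alpha_i/C$ for every $i$, so $\Lambda\leq Q$.
It also gives $\|w\|^2=\sum_i\alpha_is_{z_i}(w)\leq CQ$.

Let $L^*$ be the total hinge loss of $w^*$.
Multiply $1\leq(1-s_{z_i}(w^*))_++s_{z_i}(w^*)$ by $\alpha_i/C$ and sum over $i$:
\[
Q\leq L^*+\frac{\ip{w}{w^*}}{C}\leq L^*+\|w^*\|\sqrt{Q/C}\leq L^*+\frac{\eps Q}{2}+\frac{\|w^*\|^2}{2\eps C}.
\]
Hence $Q\leq(1+\eps)L^*+\|w^*\|^2/(\eps C)$, and Theorem~\ref{thm:main} finishes the proof.
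\end{proof}

The choice of $C$ requires no knowledge of $\|w^*\|$ or of the noise level.

The squared slack $L(s)=\frac C2(1-s)_+^2$ was treated in \cite{MH19} for $C=\frac12$.
Our theorem handles every $C>0$.
Here $\alpha_i=C(1-s_{z_i}(w))_+$, so a margin below $\frac12$ forces $\alpha_i>C/2$.
Moreover, $\sum_i\alpha_i$ is twice the optimal objective value $\mathrm{OPT}$.
Taking $\gamma=\frac12$ and $\eps=1$ in \eqref{eq:linear} gives risk $O(((R^2+1/C)\,\mathrm{OPT}+\ln(e/\delta))/n)$.

\section{Tightness}\label{sec:tight}

This section concerns the hard-margin SVM without offset.
We use the label $+1$ throughout.
Multiplying each feature vector and its label by a common sign gives equivalent problems with any other labeling.

We begin with an example that separates \eqref{eq:headline} from the earlier bounds.
It is in the spirit of the constructions in \cite{NK19}.
Let $n$ be large, let $\rho=320\ln(n)/n\leq1$, let $x$ be uniform on $[2n]$, and let $\phi(x)=(\sqrt\rho,e_x)$.
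The number $d$ of distinct training points has mean at least $3n/4$.
By McDiarmid's inequality, $d\geq n/2$ with probability at least $1-e^{-n/8}$, and we assume this event.
The solution is
\[
w=\frac1{1+\rho d}\sum_{x\text{ seen}}\phi(x),\qquad\text{with}\qquad\|w\|^2=\frac d{1+\rho d}\geq\frac n{640\ln n}.
\]
There are at least $n/2$ support vectors, and Theorem~\ref{thm:hk} gives a bound of order $1/\ln n$.
On the other hand, $\alpha_ik(x_i,x_i)\leq2/(\rho d)\leq1/(80\ln n)$.
So the sum in \eqref{eq:headline} is at most $e$, and it certifies risk $O(\ln(e/\delta)/n)$.

No argument that sees only norms and training margins, up to a small constant factor, can reach this conclusion.
Fix $\kappa\in(0,1]$, and subtract $(0,e_x)$ from $w$ for $\lfloor\kappa\|w\|^2\rfloor$ unseen points $x$.
All training margins stay the same, and the squared norm grows by a factor of at most $1+\kappa$.
But each of these points now has score $-1/(1+\rho d)$, so the risk is $\Omega(\kappa/\ln n)$.

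Our last theorem shows that the shape of the weight in \eqref{eq:headline} cannot be improved.

\begin{theorem}\label{thm:lower}
Let $A\geq1$, and let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing.
Suppose that for every kernel with $k(x,x)=1$, every solver, and all $\cD$, $n$ and $\delta$, the hard-margin SVM satisfies
\[
\err(w)\leq\frac An\Big(\sum_{i=1}^n\psi(\alpha_i)+\ln\frac e\delta\Big)
\]
with probability $1-\delta$.
Then there is $c=c(A)$ such that $\psi(a)\geq e^{-c/a}$ for all sufficiently small $a>0$.
Moreover, for every $A$, the inequality fails if the sum is replaced by the number of leave-one-out mistakes.
\end{theorem}

In particular, the unsoftened count of \cite{JH99} admits no such bound.
The proof, given in Appendix~\ref{app:lower}, uses many orthogonal clusters, of which one is missed by the sample while all the others are seen many times.

\section{Conclusion}

The KKT multipliers of a single solved instance bound its risk with exponentially high confidence, for every convex learner.
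An example of margin at least $\gamma$ and force $F$ needs to be counted only with weight $e^{-\Theta(\gamma/F)}$ when $J$ is fixed, and this rate is optimal.
Section~\ref{sec:tight} shows that optimality can improve the guarantee by a factor that is nearly linear in the sample size.

Several questions remain.
Our constants are explicit but not optimized, and the constant $80$ in \eqref{eq:headline} would have to shrink for the bound to be numerically tight on small datasets.
We do not know whether the factor $\sqrt{\ln J}$ or the offset term $\omega$ is necessary.
Finally, $\alpha_ik(x_i,x_i)$ can overestimate the influence of an example, and it would be interesting to know when it can be replaced by the span of \cite{VC00}.

\newpage
\appendix

\section{Proof of the Counting Inequality (Theorem~\ref{thm:core})}\label{app:core}

Fix $U$, and assume that $\cT_U$ is nonempty.
In this appendix, $\nu$ is a distribution on $\cT_U$.
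Define
\[
\eta=\frac\eps{32},\qquad\tau_i=\frac{\gamma}{\chi R_{z_i}},\qquad a_i(T)=\frac{\chi F_i(T)}{\gamma},
\]
so that $\tau_ia_i=\|g_i\|_*+R_{z_i}|\beta_i|$.
By the definition of $\cT_U$, each $i\in U\setminus T$ satisfies
\begin{equation}\label{eq:retained}
\mu_{z_i}(w_T,b_T)\geq\gamma,\qquad a_i(T)<\eta,\qquad\psi_i(T)=e^{1-\eta/a_i(T)} .
\end{equation}
Every undecided index lies in $U$.
For such an index, let
\[
u_i=\ln\frac1{p_i},\qquad v_i=\ln\frac1{1-p_i},\qquad\sigma_i=\sqrt{4+2u_i},\qquad r_i=\sqrt{4+2u_i+2v_i}.
\]
We also use $\sigma_i$ when $p_i=1$.
For an event $A$ of positive probability, write $w_A=\E[w\mid A]$.
For $t\geq0$, call $\nu$ \emph{$t$-concentrated} if every event $A$ with $\pi=\nu(A)\in(0,1)$ satisfies
\begin{equation}\label{eq:concentrated}
t^2\,\pi(1-\pi)\,\|w_A-w_{A^c}\|^2\leq2h(\pi).
\end{equation}
The proof needs two lemmas, one geometric and one numerical.

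\begin{lemma}\label{lem:concentrated}
If $\nu$ is $t$-concentrated, then $t\tau_i\leq r_i$ for every undecided $i$, and
\[
t\,\Gamma(\nu)\leq\sum_{i\text{ undecided}}\tau_i\,p_i\,r_i\,\E a_i .
\]
\end{lemma}

\begin{proof}
Fix an undecided $i$.
We use the inequality $h(\pi)\leq\pi(1+\ln(1/\pi))$.
Applied to $p_i$ and to $1-p_i$, it gives
\[
\frac{2h(p_i)}{p_i(1-p_i)}=\frac{2h(p_i)}{p_i}+\frac{2h(p_i)}{1-p_i}\leq r_i^2 .
\]
So \eqref{eq:concentrated} yields $t\|\Delta_i\|\leq r_i$.
Also, any event $A$ of probability $\pi\in(0,1)$ satisfies
\begin{equation}\label{eq:shift}
t\|w_A-\E w\|=t(1-\pi)\|w_A-w_{A^c}\|\leq\sqrt{2h(\pi)/\pi}\leq\sqrt{2+2\ln(1/\pi)} .
\end{equation}

When $i\in T$, some score of $z_i$ is at most zero.
So there is a $j$ for which the event $A_1=\{i\in T,\ s_{z_i,j}(w,b)\leq0\}$ has probability at least $p_i/J$.
On $A_0=\{i\notin T\}$, the same score is at least $\gamma$, by \eqref{eq:retained}.
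The score is affine, so these inequalities pass to the conditional means of $(w,b)$.
Both conditional means of $b$ lie in $I$.
Thus \eqref{eq:lipschitz} gives $\gamma\leq R_{z_i}\|w_{A_0}-w_{A_1}\|+\gamma/\chi$, which means that $(\chi-1)\tau_i\leq\|w_{A_0}-w_{A_1}\|$.
By \eqref{eq:shift} and $r_i\geq2$,
\[
(\chi-1)\,t\tau_i\leq\sqrt{2+2v_i}+\sqrt{2+2u_i+2\ln J}\leq\sqrt{2r_i^2+4\ln J}\leq r_i\sqrt{2+\ln J}.
\]
Since $\chi-1=\sqrt{2+\ln J}$, we get $t\tau_i\leq r_i$.

Finally, multiply Lemma~\ref{lem:kkt} by $t$, and use $t\|\Delta_i\|\leq r_i$ and $t\gamma/\chi=t\tau_iR_{z_i}\leq r_iR_{z_i}$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Every undecided $i$ satisfies
\[
2p_ir_i\,\E a_i<\frac{\eps p_i\sigma_i}{(\sigma_i+r_i)^2}+\frac{2\,\E\psi_i}{(2+r_i)^2}.
\]
\end{lemma}

\begin{proof}
We drop the index $i$.
We first claim that every $a\in[0,\eta]$ satisfies
\begin{equation}\label{eq:young}
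\frac a\eta\leq\frac1{1+u/2}+e^{1-\eta/a}\,(e^{u/2}-1).
\end{equation}
The case $a=0$ is clear.
Otherwise let $x=\eta/a\geq1$ and $d=1+u/2-x$.
If $d\leq0$, then the first term suffices.
If $d>0$, then
\[
\frac1x-\frac1{1+u/2}=\frac d{x(1+u/2)}\leq d\leq e^d-1\leq e^d-e^{1-x}=e^{1-x}(e^{u/2}-1),
\]
which proves the claim.

Apply \eqref{eq:young} on the event $i\notin T$, which has probability $e^{-v}$.
On the complement, $a=\psi=0$.
Since $1+u/2=\sigma^2/4$, $e^{u/2}=p^{-1/2}$ and $\eta=\eps/32$, we obtain
\begin{equation}\label{eq:twoterms}
2pr\,\E a\leq\frac{\eps p\,r\,e^{-v}}{4\sigma^2}+\frac\eps{16}\,r\,(\sqrt p-p)\,\E\psi .
\end{equation}

For the first term, $\sigma^2\geq4$ gives $(r/\sigma)^2\leq1+v/2$.
Since $v>0$, it follows that $(r/\sigma)^3e^{-v}\leq e^{-v/4}<1$.
Using $\sigma\leq r$,
\[
\frac{\eps p\,r\,e^{-v}}{4\sigma^2}<\frac{\eps p\sigma}{4r^2}\leq\frac{\eps p\sigma}{(\sigma+r)^2}.
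\]

For the second term, $\sqrt p-p\leq\sqrt{p(1-p)}=e^{1-r^2/4}$.
The function $r(r+2)^2e^{1-r^2/4}$ equals $32$ at $r=2$.
Its logarithmic derivative is $1/r+2/(r+2)-r/2$, which is at most zero for $r\geq2$.
Hence $r(\sqrt p-p)\leq32/(r+2)^2$.
As $\eps\leq1$, the second term of \eqref{eq:twoterms} is at most $2\,\E\psi/(2+r)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $Z$ be the sum in the theorem, and suppose that $Z>1$.
For $t\geq0$, define
\[
G(\nu,t)=H(\nu)-t^2\,\Gamma(\nu)-P(\nu,t),\qquad
P(\nu,t)=\sum_{i\in U}\left(\frac{\eps p_i\sigma_i}{\sigma_i+t\tau_i}+\frac{2\,\E\psi_i}{2+t\tau_i}\right),
\]
where the first fraction is read as $0$ if $p_i=0$.
The function $P$ is continuous and nonnegative.
If $\nu_0(T)$ is proportional to the term of $Z$ indexed by $T$, then $G(\nu_0,0)=\ln Z>0$.

\medskip\noindent\emph{Step 1: $G$ attains its maximum.}
Distinct sets $T,T'\in\cT_U$ have $w_T\neq w_{T'}$.
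Indeed, an index in exactly one of them has margin at most $0$ in one solution and at least $\gamma$ in the other, while $|b_T-b_{T'}|<\gamma$.
Since $\Omega$ is strictly convex, $\Gamma(\nu)=0$ only if $\nu$ is a point mass.

A finite convex function on a simplex is upper semicontinuous \cite[Theorem~10.2]{Roc70}.
Applying this to $\nu\mapsto\Omega(\E w)$ shows that $\Gamma$ is lower semicontinuous and that $G$ is upper semicontinuous.
Take a maximizing sequence $(\nu_l,t_l)$ with $G(\nu_l,t_l)\geq\ln Z$, and pass to a subsequence on which $\nu_l\to\nu$ and $t_l\to t\in[0,\infty]$.
Since $H\geq G$, we have $H(\nu)\geq\ln Z>0$, so $\Gamma(\nu)>0$.
Since $t_l^2\,\Gamma(\nu_l)\leq H(\nu_l)\leq\ln|\cT_U|$, the limit $t$ is finite.
So $(\nu,t)$ maximizes $G$.
Because $H(\nu)>0$, at least one index is undecided.

\medskip\noindent\emph{Step 2: $\nu$ is $t$-concentrated.}
We first check that $P(\cdot,t)$ is concave.
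Both $p_i$ and $\E\psi_i$ are linear in $\nu$.
Moreover,
\[
\frac{p_i\sigma_i}{\sigma_i+t\tau_i}=p_i-p_i\,\varphi\Big(\ln\frac1{p_i}\Big),\qquad\text{where}\quad\varphi(u)=\frac{t\tau_i}{t\tau_i+\sqrt{4+2u}} .
\]
The function $\varphi$ is nonincreasing and convex.
So $p\,\varphi(\ln(1/p))$ has second derivative $(\varphi''-\varphi')/p\geq0$, and concavity follows.

Now let $A$ be an event of probability $\pi\in(0,1)$.
Write $\nu=\pi\nu_A+(1-\pi)\nu_{A^c}$ in terms of the conditional distributions.
The chain rule, strong convexity and concavity give, in turn,
\begin{align*}
H(\nu)&=\pi H(\nu_A)+(1-\pi)H(\nu_{A^c})+h(\pi),\\
\Gamma(\nu)&\geq\pi\Gamma(\nu_A)+(1-\pi)\Gamma(\nu_{A^c})+\tfrac12\pi(1-\pi)\|w_A-w_{A^c}\|^2,\\
P(\nu,t)&\geq\pi P(\nu_A,t)+(1-\pi)P(\nu_{A^c},t).
\end{align*}
Therefore
\[
G(\nu,t)\leq\pi G(\nu_A,t)+(1-\pi)G(\nu_{A^c},t)+h(\pi)-\tfrac12t^2\pi(1-\pi)\|w_A-w_{A^c}\|^2 .
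\]
By maximality, the first two terms on the right sum to at most $G(\nu,t)$.
This proves \eqref{eq:concentrated}.

\medskip\noindent\emph{Step 3: increasing $t$ increases $G$.}
With $\nu$ held fixed, the right derivative in $t$ is
\[
\partial_tG=-2t\,\Gamma(\nu)+\sum_{i\in U}\tau_i\left(\frac{\eps p_i\sigma_i}{(\sigma_i+t\tau_i)^2}+\frac{2\,\E\psi_i}{(2+t\tau_i)^2}\right).
\]
Every summand is nonnegative, so we may keep only the undecided indices.
Both parts of Lemma~\ref{lem:concentrated} then give
\[
\partial_tG\geq\sum_{i\text{ undecided}}\tau_i\left(\frac{\eps p_i\sigma_i}{(\sigma_i+r_i)^2}+\frac{2\,\E\psi_i}{(2+r_i)^2}-2p_ir_i\,\E a_i\right).
\]
This sum is nonempty, and each of its terms is positive by Lemma~\ref{lem:scalar}.
That contradicts the maximality of $(\nu,t)$.
Hence $Z\leq1$.
\end{proof}

\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}

Let $\kappa=1/(2A)$, and fix an integer $K\geq1$ with $\kappa K\geq2+\ln K$.
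For a large integer $t\geq2$, set
\[
\lambda=Kt,\qquad M=\lceil e^{(1-\kappa)\lambda}\rceil,\qquad n=\lambda M,\qquad\delta=e^{-\kappa\lambda-2}.
\]
Let $x$ be uniform on $[M]$, with label $+1$ and feature vector $e_x$.
The SVM solution is the sum of $e_x$ over the distinct points seen.
We use the solver that gives multiplier $1/n_x$ to each of the $n_x$ copies of $x$.

Let $E_x$ be the event that $x$ is unseen and every other point is seen at least $t$ times.
For large $t$ we have $M-1\geq\lambda$, so $x$ is unseen with probability
\[
(1-1/M)^n\geq e^{-n/(M-1)}\geq e^{-\lambda-1}.
\]
Given this, each other count $n_{x'}$ is binomial with mean at least $\lambda$.
Hence
\[
\Pr[n_{x'}\leq t\mid n_x=0]\leq K^t\,\E[K^{-n_{x'}}\mid n_x=0]\leq K^te^{-\lambda(1-1/K)}=e^{-\lambda}(eK)^t .
\]
There are $M-1\leq e^{(1-\kappa)\lambda}$ other points.
The conditional probability that one of them is seen at most $t$ times is therefore at most $e^{-t(\kappa K-1-\ln K)}\leq e^{-t}\leq\frac12$.
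The events $E_x$ are disjoint, so their union $E$ satisfies
\[
\Pr[E]\geq\tfrac12Me^{-\lambda-1}\geq\frac{e^{-\kappa\lambda}}{2e}>\delta .
\]

On $E$, the risk is $1/M=\lambda/n$ and every multiplier is at most $1/t$.
Since $\Pr[E]>\delta$, the assumed bound holds for some sample in $E$.
Thus
\begin{equation}\label{eq:lower}
\lambda\leq A\big(n\,\psi(1/t)+\kappa\lambda+3\big)=An\,\psi(1/t)+\frac\lambda2+3A .
\end{equation}
For large $t$, this gives $\psi(1/t)\geq1/(4AM)\geq e^{-Kt}$.
For small $a$, take $t=\lceil1/a\rceil\leq2/a$ to conclude that $\psi(a)\geq\psi(1/t)\geq e^{-2K/a}$.

Finally, on $E$ every training example has a duplicate, so there are no leave-one-out mistakes.
A bound in terms of their number would turn \eqref{eq:lower} into $\lambda\leq\lambda/2+3A$, which is false for large $t$.
\qed

\end{document}
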